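\documentclass[letterpaper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\sP}{\mathsf P}
\newcommand{\kt}{\mathsf P_{\mathrm t}}
\newcommand{\kn}{\widehat{\mathsf P}_n}
\newcommand{\ke}{\widetilde{\mathsf P}_n}
\newcommand{\Pt}{\mathcal P_{\mathrm t}}
\newcommand{\Pn}{\widehat{\mathcal P}_n}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dz}{\mathsf d_0}

\title{Robust Transfer with Side Information:\\ A Short Proof without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust transfer learning optimizes a policy over a total-variation ball of transition kernels centered at a constrained maximum-likelihood estimate of the target dynamics. Awad, Ahmed, Wang and Atia bounded the training error, the evaluation error and the suboptimality gap of this policy. Their proof uses the robust Bellman equation, convex duality and a convergence rate for the estimated parameter. We prove all three bounds in under a page with none of these tools. One convex combination moves the adversary from one ball to the other, a coupling compares the returns, and Pinsker's inequality controls the estimator. The constants $2$ and $4$ in the error bounds improve to $\gamma$ and $2\gamma$, which are optimal. A separate short argument makes the benefit of low-dimensional structure explicit for softmax models and for bounded Lipschitz families.
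\end{abstract}

\section{Introduction}

In transfer reinforcement learning (RL), an agent has few samples from its target environment, but knows something about how that environment relates to a source. Awad, Ahmed, Wang and Atia \cite{AAWA26} impose this \emph{side information} as a constraint on a maximum-likelihood estimate of the target kernel. They then solve a robust Markov decision process (MDP) centered at the estimate.

Their main guarantee comes in three statements. If the estimate has uniform total-variation (TV) error $\delta_n$, then the training error is at most $2\delta_n/(1-\gamma)^2$ and the evaluation error is at most $4\delta_n/(1-\gamma)^2$ \cite[Theorems 1 and 2]{AAWA26}. For an $L$-Lipschitz model with $\dz$ free parameters, there is a constant $C_0$ such that, with high probability, the radius $R_n=LC_0\sqrt{\dz/n}$ covers the target and the suboptimality gap is at most $R_n/(1-\gamma)^2$ \cite[Lemma 6 and Theorem 7]{AAWA26}.

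The usual proof of such bounds solves the adversary's one-step problem by duality and propagates the error through the robust Bellman equation (see Sec.~\ref{sec:related}). But two infima can be compared without computing either one. It is enough to match each kernel in one uncertainty set with a nearby kernel in the other. Likewise, the estimator can be analyzed without its parameter, using only the fact that it fits the data at least as well as the target does. These ideas are known individually, and we credit them in Sec.~\ref{sec:related}. The contributions of this note are:
\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=0pt,topsep=2pt]
\item A direct proof of the training and evaluation bounds, with optimal constants (Theorem~\ref{thm:errors}).
\item A proof of the coverage and suboptimality guarantees under the original hypotheses, with an explicit $C_0$ and no appeal to likelihood asymptotics (Theorem~\ref{thm:gap}).
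\item A refinement, not needed for (1) or (2), in which the number of states enters $C_0$ only through a logarithm (Theorem~\ref{thm:dim}).
\end{enumerate}

\section{Preliminaries and Problem Setup}

\noindent\textbf{Markov Decision Process.}
The state and action spaces $\mathcal S,\mathcal A$ have finite sizes $S,A$. Rewards $r(s,a)$ lie in $[0,1]$, and $\gamma\in(0,1)$. A kernel $Q$ assigns a distribution $Q^{s,a}\in\Delta(\mathcal S)$ to each pair $(s,a)$. The value of a policy $\pi$ is
\[
V_Q^\pi(s)=\mathbb E_{\pi,Q}\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big].
\]
We write $\|p-q\|_{\TV}=\frac12\sum_x|p(x)-q(x)|$ and compare kernels in the norm
\[
\|Q-Q'\|\triangleq\max_{s,a}\|Q^{s,a}-(Q')^{s,a}\|_{\TV}.
\]

\noindent\textbf{Robust MDP.}
The product over $(s,a)$ of the TV balls of radius $R\ge0$ around $\sP^{s,a}$ is the set of kernels $\mathcal P(\sP,R)=\{Q:\|Q-\sP\|\le R\}$. The robust value is $V^\pi_{\mathcal P}(s)=\inf_{Q\in\mathcal P}V_Q^\pi(s)$. Taking $R=0$ gives the non-robust problem. Inequalities between value functions are meant state by state.

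\smallskip
\noindent\textbf{Problem setup.}
For each $(s,a)$ we observe $n$ i.i.d.\ draws $x_1^{s,a},\dots,x_n^{s,a}$ from the target distribution $\kt^{s,a}$. The side information specifies a feasible set $\mathcal C^{s,a}\subseteq\Delta(\mathcal S)$ that contains $\kt^{s,a}$. The \emph{Information-Based Estimator} (IBE) $\kn^{s,a}$ of \cite{AAWA26} maximizes the likelihood $\ell^{s,a}(q)=\prod_i q(x_i^{s,a})$ over $\mathcal C^{s,a}$. If the maximum is not attained, we maximize over the closure. In either case,
\begin{equation}\label{eq:mle}
\ell^{s,a}(\kn^{s,a})\ \ge\ \ell^{s,a}(\kt^{s,a})\qquad\text{for all }(s,a).
\end{equation}
Set
\[
\delta_n=\|\kn-\kt\|,\qquad \Pt=\mathcal P(\kt,R),\qquad \Pn=\mathcal P(\kn,R).
\]
As in \cite{AAWA26}, $\pi^\star\in\arg\max_\pi V^\pi_{\Pt}$ and $\pi_n\in\arg\max_\pi V^\pi_{\Pn}$ denote robust-optimal policies, and $\mathrm{Gap}(\pi)=V^{\pi^\star}_{\Pt}-V^\pi_{\Pt}$.

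\section{Main Approach}

\noindent\textbf{Moving the adversary.}
Suppose that the center moves from $\sP$ to $\sP'$, a distance of at most $\delta$. Translating the adversary's kernel $Q$ by $\sP'-\sP$ could create negative probabilities. We move it toward the new center instead:
\begin{equation}\label{eq:move}
Q'=\frac{R\,Q+\delta\,\sP'}{R+\delta}.
\end{equation}
The segment from $Q$ to $\sP'$ has length at most $R+\delta$, and $Q'$ divides it in the ratio $\delta:R$. So $Q'$ is a kernel in the new ball and lies within $\delta$ of $Q$. It remains only to compare two ordinary MDPs.

\smallskip
\noindent\textbf{Bypassing the parameter.}
By \eqref{eq:mle}, the empirical kernel is at least as close to $\kn$ as to $\kt$ in relative entropy. Hence both kernels are near the empirical one, and therefore near each other.

\smallskip
Besides Markov's inequality, these steps use two textbook facts. Distributions $p,q$ can be sampled jointly so that the samples differ with probability $\|p-q\|_{\TV}$ \cite[Proposition 4.7]{LP17}. Pinsker's inequality states that $2\|p-q\|_{\TV}^2\le\KL(p\|q)=\sum_xp(x)\log\frac{p(x)}{q(x)}$ \cite[Lemma 2.5]{Tsy09}. Table~\ref{tab:compare} compares the two proofs.

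\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\smallskip
\begin{tabular}{lp{6.2cm}p{4.4cm}}
\toprule
Step & Proof in \cite{AAWA26} & This note\\
\midrule
Value error & Robust Bellman equation, Lipschitz property of the support function, its dual formula, and a recursion & Formula \eqref{eq:move} and a coupling\\[2pt]
Kernel error & A $\sqrt{\dz/n}$ rate for the estimated parameter, invoked without proof & Pinsker's and Markov's inequalities\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}

We state the deterministic bounds first and the finite-sample bounds second. Appendix~\ref{app:proofs} contains the complete proofs.

\subsection{Training and Evaluation Errors}

\begin{lemma}[Change of center]\label{lem:center}
If two kernels satisfy $\|\sP-\sP'\|\le\delta$, then for every $R\ge0$ and every policy $\pi$,
\[
\big\|V^\pi_{\mathcal P(\sP,R)}-V^\pi_{\mathcal P(\sP',R)}\big\|_\infty\le\frac{\gamma\,\delta}{(1-\gamma)^2}.
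\]
\end{lemma}

\begin{theorem}[Training and evaluation errors]\label{thm:errors}
For every $R\ge0$,
\[
\big\|V^{\pi_n}_{\Pn}-V^{\pi^\star}_{\Pt}\big\|_\infty\le\frac{\gamma\,\delta_n}{(1-\gamma)^2},
\qquad
\big\|V^{\pi_n}_{\Pt}-V^{\pi^\star}_{\Pt}\big\|_\infty\le\frac{2\gamma\,\delta_n}{(1-\gamma)^2}.
\]
\end{theorem}

These are Theorems 1 and 2 of \cite{AAWA26}, each improved by the factor $\gamma/2$. Neither constant can be lowered further (Sec.~\ref{sec:examples}). The next lemma controls $\delta_n$ for every form of side information at once.

\begin{lemma}[Error of the IBE]\label{lem:ibe}
For arbitrary feasible sets containing the target, $\mathbb E[\delta_n^2]\le 2S^2A/n$, and $\delta_n\to0$ almost surely.
\end{lemma}

In particular, the consistency result \cite[Proposition 4]{AAWA26} needs neither convex constraints nor a target in their relative interior.

\subsection{Suboptimality Gap and Finite-Sample Guarantees}

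We now adopt the low-dimensional structure (LDS) model of \cite[Assumption 5]{AAWA26}.

\begin{assumption}[Lipschitz LDS model]\label{ass:lds}
The feasible sets are $\mathcal C^{s,a}=\{\sP_\theta^{s,a}:\theta\in\Theta_0\}$, and they contain the target. Here $\Theta_0$ is obtained from a set $\Theta\subseteq\mathbb R^{\mathsf d}$ by fixing all but $\dz\ge1$ coordinates. For some $L>0$,
\[
\|\sP^{s,a}_\theta-\sP^{s,a}_{\theta'}\|_{\TV}\le L\|\theta-\theta'\|_1
\qquad\text{for all }\theta,\theta'\in\Theta\text{ and all }(s,a).
\]
\end{assumption}

\begin{theorem}[Coverage and suboptimality gap]\label{thm:gap}
Let Assumption~\ref{ass:lds} hold and let $\delta_1\in(0,1)$. There is a constant $C_0$, independent of $n$, such that for the radius $R=R_n=LC_0\sqrt{\dz/n}$, with probability at least $1-\delta_1$,
\begin{equation}\label{eq:gap}
\kt\in\Pn
\qquad\text{and}\qquad
\mathrm{Gap}(\pi_n)\le\frac{R_n}{(1-\gamma)^2}=\frac{LC_0}{(1-\gamma)^2}\sqrt{\frac{\dz}{n}}.
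\end{equation}
Any $C_0\ge (S/L)\sqrt{8A/(\dz\delta_1)}$ will do.
\end{theorem}

This is Lemma 6 together with Theorem 7 of \cite{AAWA26}.

\begin{remark}
The constant $C_0$ is left unspecified in \cite{AAWA26}. The derivation there gives $4R_n/(1-\gamma)^2$, so $C_0$ must be enlarged to obtain \eqref{eq:gap}. It also uses convergence of the estimated parameter, which Assumption~\ref{ass:lds} does not ensure, since $\theta\mapsto\sP_\theta$ need not be injective.
\end{remark}

\noindent\textbf{Dimension effect.}
Our constant in Theorem~\ref{thm:gap} grows with $S$ and cancels the factor $L\sqrt{\dz}$, so it shows no gain from low dimension. Under Assumption~\ref{ass:lds} alone, polynomial growth in $S$ is unavoidable (Sec.~\ref{sec:examples}). The gain does appear when the parameter set is bounded. It also appears for the softmax model used in \cite{AAWA26}, even with unbounded parameters.

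\begin{theorem}[Dimension effect]\label{thm:dim}
Let Assumption~\ref{ass:lds} hold, together with one of the following:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $\Theta_0$ has $\ell_1$-diameter at most $D$. In this case set $B=1+2nSLD$.
\item $\sP^{s,a}_\theta(x)\propto\exp(\theta^\top\phi^{s,a}(x))$ for some features $\phi^{s,a}$. In this case set $B=(1+nS^2)^2$.
\end{enumerate}
Then \eqref{eq:gap} holds with probability at least $1-\delta_1$ for $C_0=(6/L)\sqrt{\log(2SAB/\delta_1)}$, that is, for
\[
R_n=6\sqrt{\frac{\dz\log(2SAB/\delta_1)}{n}}.
\]
\end{theorem}

The gap is then $\tilde O\big((1-\gamma)^{-2}\sqrt{\dz/n}\big)$, where only a numerical constant and a logarithm are hidden. The factor $1/L$ in $C_0$ is to be expected, because rescaling $\theta$ changes $L$ without changing the estimator.

\section{Related Work}\label{sec:related}

\noindent\textbf{Robust RL.}
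Robust dynamic programming was developed by Iyengar \cite{Iye05} and by Nilim and El Ghaoui \cite{NE05}. The statements reproved here are due to \cite{AAWA26}. The closest earlier value comparison is that of Panaganti and Kalathil \cite[Sec.~5]{PK22}, who also split the robust Bellman equation and bound a difference of support functions. Analyses of the empirical kernel based on duality appear in \cite{YZZ22,SLW23}. Shi et al.\ \cite{SLW23} obtain a better dependence on $1-\gamma$ for that estimator, which we do not recover. Ramani \cite{Ram26} gives an axiomatic treatment of a different comparison, between robust and non-robust values.

\smallskip
\noindent\textbf{Stability of uncertainty sets.}
The geometric fact behind \eqref{eq:move} is not new. Pichler and Xu \cite{PX22} bound the Hausdorff distance between two balls of measures, including TV balls, by the distance between the centers plus the difference of the radii. Gim, Yang and Kim \cite[Sec.~6.1]{GYK26} match laws across two Wasserstein balls by interpolating toward the new center, in order to compare values in continuous-time robust control. Formula \eqref{eq:move} applies this device to a whole kernel.

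\smallskip
\noindent\textbf{Simulation lemmas.}
The comparison of two ordinary MDPs is the simulation lemma of Kearns and Singh \cite{KS02}, and its proof by coupling is folklore. Lobel and Parr \cite{LP24} give the sharp nonlinear form and recall the standard factor of two for optimal policies. Our first example below extends their two-state example.

\smallskip
\noindent\textbf{Maximum likelihood.}
Lemma~\ref{lem:ibe} is the usual triangle-inequality argument for minimum-distance estimators. Theorem~\ref{thm:dim} uses the classical method of brackets and square-root likelihood ratios \cite{WS95}, at a single scale. Blanchet et al.\ \cite{BLZZ23} use likelihood bounds of this kind in robust offline RL.

\section{Examples}\label{sec:examples}

\noindent\textbf{The constants in Theorem~\ref{thm:errors} are optimal.}
Take $\mathcal S=\{0,1\}$ and $r(s,a)=s$, with state $0$ absorbing. From state $1$, action $a\in\{1,2\}$ leads to state $0$ with probability $\lambda_a$. If $\lambda_a+R\le1$, the worst kernel raises this probability by $R$ and keeps state $0$ absorbing. Always playing $a$ therefore has robust value
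\[
f(\lambda_a)=\frac1{1-\gamma+\gamma(\lambda_a+R)}
\]
at state $1$. Let $(\lambda_1,\lambda_2)$ be $(0,2\delta)$ for the target and $(\delta,\delta)$ for the estimate. Then $\delta_n=\delta$, and $\pi_n$ may play action $2$. As $R=\delta\to0$, the training and evaluation errors are
\[
f(0)-f(\delta)\sim\frac{\gamma\delta}{(1-\gamma)^2},
\qquad
f(0)-f(2\delta)\sim\frac{2\gamma\delta}{(1-\gamma)^2}.
\]
For $\gamma>1/2$ and small $\delta$, the gap exceeds $R/(1-\gamma)^2$ although $\kt\in\Pn$. So the coverage event alone does not imply the gap bound in \eqref{eq:gap}. This is why our proofs ensure $\delta_n\le R_n/2$.

\smallskip
\noindent\textbf{Under Assumption~\ref{ass:lds} alone, $C_0$ must grow with $S$.}
Let $S=2n$ and let every $\kt^{s,a}$ be uniform. Take a polygonal path in $\Delta(\mathcal S)$ through the uniform distribution and all distributions with entries in $\frac1n\mathbb Z$. Parametrize it by TV arc length, so that Assumption~\ref{ass:lds} holds with $L=\dz=1$. The IBE is then the empirical distribution, which misses at least half of the states. Hence $\delta_n\ge1/2$ always, and coverage forces $C_0\ge\sqrt n/2=\sqrt{S/8}$.

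\section{Conclusion}

The guarantees of \cite{AAWA26} follow from two elementary comparisons. Moving the center of a TV ball by $\delta$ requires moving each of its kernels by at most $\delta$, and a constrained likelihood maximizer fits the data at least as well as the target. Neither comparison needs dynamic programming, duality or identifiability. The structure of the side information matters only for the size of the radius, where a covering argument gives the $\tilde O(\sqrt{\dz/n})$ rate for bounded and softmax models.

\appendix

\section{Proofs}\label{app:proofs}

Sections~\ref{app:first}--\ref{app:last} are the entire proof of the guarantees of \cite{AAWA26} quoted in the introduction. Section~\ref{app:dim} proves the refinement.

\subsection{Proof of Lemma~\ref{lem:center}}\label{app:first}

We may assume $\delta>0$. Given $Q\in\mathcal P(\sP,R)$, define the kernel $Q'$ by \eqref{eq:move}. Since $\|Q-\sP'\|\le R+\delta$,
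\[
\|Q'-\sP'\|=\frac{R}{R+\delta}\|Q-\sP'\|\le R,
\qquad
\|Q'-Q\|=\frac{\delta}{R+\delta}\|Q-\sP'\|\le\delta.
\]
Run $\pi$ under $Q$ and under $Q'$ from the same state. While the runs agree, give them the same action and couple their next states to differ with probability at most $\delta$. The rewards at time $t$ then differ with probability at most $t\delta$, and by at most $1$. Hence
\[
V^\pi_{\mathcal P(\sP',R)}\le V^\pi_{Q'}\le V^\pi_Q+\sum_{t\ge0}\gamma^t\,t\delta=V_Q^\pi+\frac{\gamma\delta}{(1-\gamma)^2}.
\]
Take the infimum over $Q$, and then exchange $\sP$ and $\sP'$. \qed

\smallskip
If the adversary may choose a new kernel $Q_t$ at each time, as in \cite[Sec.~2]{AAWA26}, apply \eqref{eq:move} to each $Q_t$. The proof is otherwise unchanged.

\subsection{Proof of Theorem~\ref{thm:errors}}

Let $\varepsilon=\gamma\delta_n/(1-\gamma)^2$. Using Lemma~\ref{lem:center} and optimality alternately,
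\[
V^{\pi^\star}_{\Pt}
\ \le\ V^{\pi^\star}_{\Pn}+\varepsilon
\ \le\ V^{\pi_n}_{\Pn}+\varepsilon
\ \le\ V^{\pi_n}_{\Pt}+2\varepsilon
\ \le\ V^{\pi^\star}_{\Pt}+2\varepsilon.
\]
Comparing the third term with the two ends gives the training bound. Comparing the fourth term with the two ends gives the evaluation bound. \qed

\subsection{Proof of Lemma~\ref{lem:ibe}}

Let $\ke$ be the empirical kernel and put $K(Q)=\sum_{s,a}\KL(\ke^{s,a}\|Q^{s,a})$. Up to a term independent of $Q$, this equals $-\frac1n\sum_{s,a}\log\ell^{s,a}(Q^{s,a})$. So \eqref{eq:mle} gives $K(\kn)\le K(\kt)$, and by Pinsker's inequality,
\[
\delta_n\le\|\kn-\ke\|+\|\ke-\kt\|\le2\sqrt{K(\kt)/2}.
\]
Fix $(s,a)$ and write $p=\kt^{s,a}$ and $\tilde p=\ke^{s,a}$. From $\log u\le u-1$, with sums over the support of $p$,
\[
\KL(\tilde p\|p)\le\sum_x\frac{\tilde p(x)^2}{p(x)}-1=\sum_x\frac{(\tilde p(x)-p(x))^2}{p(x)}.
\]
Each term of the last sum has mean $(1-p(x))/n\le1/n$, and tends to $0$ almost surely by the law of large numbers. Over all pairs there are at most $S^2A$ such terms. Both claims now follow from $\delta_n^2\le2K(\kt)$. \qed

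\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:last}

The choice of $C_0$ means that $R_n^2\ge8S^2A/(n\delta_1)$. By Markov's inequality and Lemma~\ref{lem:ibe},
\[
\Pr(\delta_n>R_n/2)\le4\,\mathbb E[\delta_n^2]/R_n^2\le\delta_1.
\]
When $\delta_n\le R_n/2$, we have $\kt\in\Pn$, and Theorem~\ref{thm:errors} gives $\mathrm{Gap}(\pi_n)\le\gamma R_n/(1-\gamma)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

As in Sec.~\ref{app:last}, it suffices to show that $\delta_n\le R_n/2$ with probability at least $1-\delta_1$. Fix $(s,a)$, and write $p=\kt^{s,a}$, $\hat p=\kn^{s,a}$, $\ell=\ell^{s,a}$ and $\eta=1/(nS)$.

\smallskip
\noindent\textbf{A net.}
We first choose, independently of the data, at most $B^{\dz}$ distributions such that every feasible distribution is within $\eta$ of one of them in all coordinates. Since this net is finite, it also covers the closure of the feasible set.

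In case (i), take a maximal $(\eta/L)$-separated subset of $\Theta_0$ in $\ell_1$. Comparing volumes shows that it has at most $(1+2DL/\eta)^{\dz}=B^{\dz}$ points. By maximality and the Lipschitz bound, its image is a net.

In case (ii), each $\log \sP^{s,a}_\theta(x)$ is an affine function of the $\dz$ free coordinates and the log-normalizer. The $m=nS^2$ conditions $\sP^{s,a}_\theta(x)\le j\eta$, for $x\in\mathcal S$ and $1\le j\le nS$, therefore define closed half-spaces in $\mathbb R^{\dz+1}$. Recall that $m$ hyperplanes cut $\mathbb R^k$ into at most $\sum_{i\le k}\binom mi\le(1+m)^k$ open cells \cite[Sec.~6.1]{Mat02}. After the half-spaces are slightly enlarged, each original membership pattern occurs on an open cell. So there are at most $(1+m)^{\dz+1}\le B^{\dz}$ patterns. Distributions with the same pattern differ by at most $\eta$ in each coordinate. Keep one feasible distribution for each pattern that has one.

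\smallskip
\noindent\textbf{A union bound.}
Replace each net point $q$ by the distribution $g=(q+\eta)/(1+1/n)$. One of these satisfies $\hat p\le(1+1/n)g$ in every coordinate. For this $g$, by \eqref{eq:mle},
\begin{equation}\label{eq:bracket}
\|\hat p-g\|_{\TV}=\sum_x(\hat p(x)-g(x))_+\le\frac1n,
\qquad
\ell(g)\ge\frac{\ell(\hat p)}{e}\ge\frac{\ell(p)}{e}.
\end{equation}
On the other hand, for any fixed distribution $g$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_x\sqrt{g(x)p(x)}\Big)^2\le\sum_x\min\{g(x),p(x)\}\sum_x\max\{g(x),p(x)\}=1-\|g-p\|_{\TV}^2.
\]
Markov's inequality applied to $\sqrt{\ell(g)/\ell(p)}$ then yields
\[
\Pr\big(\ell(g)\ge\ell(p)/e\big)\le\sqrt e\,\Big(\sum_x\sqrt{g(x)p(x)}\Big)^n\le2\exp\big(-n\|g-p\|_{\TV}^2/2\big).
\]
Let $\tau=\sqrt{2\dz\log(2SAB/\delta_1)/n}$, and note that $\tau\ge1/n$. Sum the last bound over all pairs $(s,a)$ and all modified net points $g$ with $\|g-p\|_{\TV}>\tau$. The total is at most $2SAB^{\dz}e^{-n\tau^2/2}\le\delta_1$. Thus, with probability at least $1-\delta_1$, the point $g$ in \eqref{eq:bracket} is within $\tau$ of $p$ for every pair. On this event,
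\[
\delta_n\le\tau+1/n\le2\tau\le R_n/2,
\]
as required. \qed

\end{document}
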